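# Identifiability of the Confounded Independent Cascade Model on Arbitrary Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The independent cascade (IC) model describes how influence spreads through a network. Feng and Chen added hidden confounders to this model and gave conditions for identifiability or unidentifiability under special graph structures. We treat every directed acyclic graph. For the semi-Markovian IC model, we show that an influence probability is generically determined up to finitely many values unless it belongs to one of three small configurations. We also find the exact number of parameters that must be known in advance, which is $n-1$ for a chain of $n$ nodes. For the model with private hidden variables and a global confounder, we prove that all parameters are uniquely determined on every acyclic graph with at least eleven nodes.

## 1 Introduction

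Propagation models such as the IC model [9] attribute the adoption of a behavior to influence along the edges of a network. Two friends may also act alike because of a common cause that nobody records. Before fitted influence probabilities are used to select seeds, one should know whether the data can separate influence from such confounding.

Feng and Chen [3] posed this as a problem of parameter identifiability. For the semi-Markovian model, where each confounder affects two nodes, they found one unidentifiable configuration. On a chain of $n$ nodes, they showed that about $n/2$ known parameters are necessary and $n$ are sufficient. For the mixed model, which has private hidden variables and a global confounder, they identified all parameters when three pairwise non-adjacent nodes are consecutive in a topological order.

We obtain three improvements. First, we classify the semi-Markovian model on every directed acyclic graph (DAG). Generically, the influence probabilities that can take infinitely many values are exactly the confounded ones leaving certain sets of at most three nodes, which we call traps. Counting traps gives the exact number of parameters that must be supplied. Second, when the confounded pairs form no triangle, we decide uniqueness at every parameter value. This yields a necessary and sufficient condition for an arbitrary semi-Markovian graph to be parameter identifiable, and it closes the gap for the chain at $n-1$. Third, we remove the graphical hypothesis from the mixed model: every DAG with $n\ge 11$ is identifiable at every parameter value, including the complete DAG.

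Confounding thus hides the strength of influence only in rare, recognizable situations. The main text outlines the proofs, and the appendix gives them in full.

## 2 Related Work

**Influence Propagation Modeling.** The IC model was popularized by the study of influence maximization [9]. Network inference, for example [11], estimates its parameters from cascades without confounders. The closest work is [3], whose models and notion of identifiability we use. Its proofs already compare outcomes with few active nodes, as several of ours do.

**Causal Inference and Identifiability.** On a DAG, the IC model is a noisy-OR network. Hyttinen, Eberhardt and Hoyer [8] identify such networks under arbitrary confounding, but with experiments. We borrow two of their ideas: conditioning on inactive nodes, and recovering the hidden activations by a triangular inversion. The product formula for inactivity probabilities is due to Heckerman [7]. Halpern and Sontag [6] use it for networks without edges among observed nodes.

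For a global confounder with unrestricted conditional probabilities, Allman et al. [1] study small binary networks. Gordon et al. [5] treat graphs whose size is at least of order $\Delta^4$, where $\Delta$ is the maximum degree. Our theorem needs no sparsity because it uses the IC form.

In linear models, graphs without confounded edges are generically identifiable [2], further criteria appear in [4], and a complete criterion is known under non-Gaussian noise [12]. Testing finite identifiability by the rank of a Jacobian is standard; see [6, 10].

## 3 Model and Problem Definitions

The observed nodes $[n]=\{1,\dots,n\}$ form a DAG, numbered in topological order, and have states $V_i\in\{0,1\}$. Hidden variables have no parents and are active independently. Each edge leaving an active variable succeeds independently with its own probability, and an observed node is active when some incoming edge succeeds. Only the final states $V_1,\dots,V_n$ are observed.

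A *root* has no observed parent. As in [3], every root has a hidden parent. All parameters lie in $(0,1)$. The edge $i\to j$ has probability $p_{ij}$, and we put $p_{ij}=0$ for non-edges. We write
$$s_{ij}=1-p_{ij},\qquad s_j(A)=\prod_{i\in A}s_{ij},\qquad \sigma_i^t=\prod_{j\le t}s_{ij},\qquad x^B=\prod_{i\in B}x_i .$$
Let $P_t(A)$ be the probability that the active nodes in $[t]$ are exactly $A$.

**Definition 1 (Identifiability).** The *fiber* of a parameter vector is the set of parameter vectors with the same observed distribution. A parameter is *identifiable at* a vector if it is constant on its fiber. It is *generically finitely identifiable* if it takes finitely many values on the fiber of every vector outside a proper algebraic subset. A graph is *parameter identifiable* if every fiber is a single point.

The observed probabilities are polynomials in the parameters. Hence a parameter is generically finitely identifiable exactly when its differential vanishes on the kernel of their Jacobian at a generic point. Otherwise it takes a continuum of values on generic fibers. We call the dimension of this kernel the *deficiency*. It is the least number of parameters that must be known for the others to be generically finitely identifiable.

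**Semi-Markovian IC Model.** Any pair of nodes may share one hidden parent that has no other children. Its parameters are its activation probability and two edge probabilities. Such nodes are *siblings*, written $i\leftrightarrow j$. An edge $i\to j$ between siblings is a *bow*, written $i\Rightarrow j$.

A node may also have a private hidden parent, which is always active and has edge probability $q_i$. Let $h_i$ be the number of hidden parents of $i$. We call $i$ *seeded* if $h_i\ge1$.

The *chain model* is $1\Rightarrow2\Rightarrow\cdots\Rightarrow n$, without private variables. Its $i$th link has edge probability $p_i$, and the confounder of that link has parameters $r_i,q_{i,1},q_{i,2}$.

**Mixed Model.** Every node has a private hidden parent with parameter $q_i$. In addition, a global variable $U_0$ is active with probability $r$ and points to every node $i$ with probability $q_{0,i}$.

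## 4 Parameter Identifiability with Pairwise Confounders

### 4.1 A Necessary and Sufficient Condition

The *exits* $X(C)$ of a set $C$ are the nodes outside $C$ that have a sibling in $C$.

**Definition 2 (Trap).** A *trap* is a set $C$ that contains all observed parents of its nodes and has one of the following forms.

- **Type I.** $C=\{i\}$ has one or two exits, and $i\Rightarrow j$ for each exit $j$.
- **Type II.** $C=\{i,k\}$ has a single exit $j$. We have $i\leftrightarrow k$, $i\leftrightarrow j$ and $k\Rightarrow j$. The edge $k\to i$ is absent, and at least one of $i\to k$ and $i\to j$ is present.
- **Type III.** $C=\{h,i,k\}$ has a single exit $j$. We have $h\Rightarrow i$, $h\Rightarrow k$, $h\Rightarrow j$, $i\Rightarrow j$ and $k\Rightarrow j$. Either $i\Rightarrow k$, or $i$ and $k$ are joined by neither an edge nor a confounder.

Let $\tau(G)$ be the number of sets that are traps.

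**Theorem 1 (Classification of the Semi-Markovian IC Model).** *Let $G$ be any semi-Markovian IC model.*

*(a) The parameter $p_{ij}$ is generically finitely identifiable if and only if $i\to j$ is not a bow with $i$ in a trap.*

*(b) The deficiency of $G$ is $\tau(G)+\sum_i\max(h_i-1,0)$.*

*Proof (Outline).* A change of the influence probabilities can be absorbed by the confounders exactly when an explicit multilinear polynomial has degree at most two. We remove a root and argue by induction. A nontrivial change survives the return of that root only if the root does not interact with it or has at most three siblings. The remaining cases produce the three types. See Appendix B. ∎

Every trap consists of a root with at most three siblings and some of those siblings, so traps can be listed in linear time. If every pair of nodes is joined by a bow, then $\tau=1,2,1$ for $n=2,3,4$, and $\tau=0$ for $n\ge5$.

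### 4.2 Uniqueness and the Chain Model

**Theorem 2 (Identifiability at Every Parameter Value).** *Suppose no three nodes are pairwise siblings. At every parameter vector, $p_{ij}$ is identifiable if and only if $i\to j$ is not a bow with $\{i\}$ a trap of type I.*

*Proof (Outline).* Compare two equivalent models at a last node whose outgoing probabilities differ. Outcomes with at most two active nodes show that this node is a type I trap or lies in a triangle of siblings. See Appendix C. ∎

The next two corollaries strengthen the unidentifiability theorem and the chain theorem of [3]. The first allows triangles.

**Corollary 1.** *A semi-Markovian graph is parameter identifiable if and only if no node has two hidden parents and no bow leaves a root.*

**Corollary 2.** *In the chain model with $n\ge2$, the least number of known parameters that makes all others identifiable is $n-1$. At every parameter vector it suffices to know $p_1$ and either $r_1,\dots,r_{n-2}$ or $q_{1,2},\dots,q_{n-2,2}$. The others are then computed from polynomially many probabilities by polynomially many arithmetic operations.*

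In the presence of triangles, finiteness in Theorem 1 cannot be replaced by uniqueness.

**Proposition 1.** *There is a graph with four nodes and no trap whose influence probabilities are not identifiable on a nonempty open set of parameter vectors.*

Appendix C proves the corollaries, and Appendix D proves the proposition.

## 5 Parameter Identifiability with a Global Confounder

A remark in [3] suggests that a special triple of nodes is necessary for identifying the mixed model. The following theorem shows that it is not.

**Theorem 3 (Identifiability of the Mixed Model).** *The mixed model is parameter identifiable on every DAG with $n\ge11$.*

*Proof (Outline).* As more nodes are observed to be inactive, the posterior probability of $U_0=1$ decreases. Two observable odds ratios of the first three nodes then move along a plane curve of degree at most three. Two equivalent models share so many points that their curves coincide. This forces the posterior probabilities to agree, and they determine all parameters. See Appendix E. ∎

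For generic finite identifiability, the threshold can be found exactly.

**Theorem 4 (Threshold for the Mixed Model).** *All parameters of the mixed model are generically finitely identifiable if and only if $n\ge4$, or $n=3$ and there are no edges among the observed nodes.*

*Proof (Outline).* Necessity is a parameter count. For sufficiency, we show that the Jacobian has full rank at $\boldsymbol p=0$. See Appendix E. ∎

## 6 Conclusion

We have characterized generic finite identifiability of the influence probabilities in the semi-Markovian and mixed IC models on every DAG. We have also proved uniqueness at every parameter value for large classes of graphs. We do not count the points in finite fibers when siblings form triangles, and we do not claim that the constant eleven is optimal. Parameters equal to $0$ or $1$, several overlapping global confounders, and cyclic networks remain to be studied.

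# Appendix

## A Basic Identities

Let $W$ be the set of nodes activated directly by hidden variables, and put $F(B)=P(W\cap B=\emptyset)$. The observed distribution depends only on $F$ and $s$.

**Reduced parameters.** Consider a confounder of $i,j$ with parameters $r,q,q'$, and put $x=rq$, $x'=rq'$. According to $B\cap\{i,j\}$, it contributes to $F(B)$ the factor $1$, $1-x$, $1-x'$ or $(1-x)(1-x')c_{ij}$, where
$$c_{ij}=1+\frac{xx'(1-r)}{(1-x)(1-x')r}>1 .$$
Put $c_{ij}=1$ for all other pairs, including $i=j$, and put $\gamma_{ij}=c_{ij}-1$. In the semi-Markovian model we obtain
$$F(B)=a^B\prod_{\{i,j\}\subseteq B}c_{ij}. \tag{1}$$
Here $a_i$ is a product of $h_i$ factors of the form $1-x$ or $1-q_i$.

The map $(r,q,q')\mapsto(x,x',c_{ij})$ is a diffeomorphism onto an open set. Hence the map from the hidden parameters to the $a_i$ of seeded nodes and the $c_{ij}$ of siblings is a submersion. In particular it is open, and its fibers have dimension $\sum_i\max(h_i-1,0)$.

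**Changing the influence probabilities.** This paragraph applies to any $F$. For other values $s'$, define
$$F_{s'}(B)=\mathbb E\prod_{j\in B}\frac{1-V_j}{s'_j(V)},$$
where $V$ also denotes the active set. The linear map from the observed distribution to $F_{s'}$ is triangular with nonzero diagonal, so it is injective.

Given $W$ and the earlier states, $(1-V_j)/s_j(V)$ has mean $\mathbf 1[j\notin W]$ and vanishes unless $V_j=0$. Weighting by these factors for $j\in B$ therefore restricts to $W\cap B=\emptyset$ and deletes the nodes of $B$. Let $\mathbb E_B$ refer to the cascade in $G-B$ conditioned on $W\cap B=\emptyset$. Then
$$F_{s'}(B)=F(B)\,\mathbb E_B\prod_{i\notin B}\rho_i(B)^{V_i},\qquad \rho_i(B)=\prod_{j\in B}\frac{s_{ij}}{s'_{ij}}. \tag{2}$$
In particular $F_s=F$. Thus **$(s',F')$ has the same observed distribution as $(s,F)$ if and only if $F'=F_{s'}$.**

**Outcomes with few active nodes.** Assume (1). For seeded $i\le t$, put
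$$m_i^t=a_i\prod_{k\le t}c_{ik},\qquad v_i^t=\frac{m_i^t}{1-m_i^t},\qquad y_i^t=1+v_i^t .$$
The number $m_i^t\in(0,1)$ is the probability that $i\notin W$, given that no other node of $[t]$ is in $W$.

Inclusion–exclusion gives $P_t(A)=\sum_{D\subseteq A}(-1)^{|D|}F(B_D)\prod_{j\in B_D}s_j(A)$, where $B_D=([t]\setminus A)\cup D$. For seeded $i<k\le t$, substituting (1) yields
$$\frac{P_t(\{i\})}{P_t(\emptyset)}=\frac{\sigma_i^t}{v_i^t}, \tag{3}$$
$$\frac{P_t(\{i,k\})P_t(\emptyset)}{P_t(\{i\})P_t(\{k\})}=1+\frac{y_k^t\,(p_{ik}+\gamma_{ik}y_i^t)}{s_{ik}}. \tag{4}$$
Call $(p_{ij})_j$ *row $i$*. By (3), once the distribution is given, row $i$ and the sequence $(v_i^t)_{t\ge i}$ determine each other.

**Lemma 1.** *At every parameter vector, the following are given by rational functions of the observed probabilities with nonzero denominators: (a) $p_{ij}$, if $i,j$ are not siblings; (b) row $i$, if $i$ or one of its ancestors is not seeded.*

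*Proof.* If $i$ is seeded and $j$ is not its sibling, then $v_i^j=v_i^{j-1}$, and (3) gives $s_{ij}$. It remains to prove (b).

Let $i$ be unseeded. Choose a directed path $A$ ending at $i$ whose only seeded node is its first node $x$, and put $A^-=A\setminus\{i\}$. Both outcomes force $W\cap[t]=\{x\}$. Hence, for $t\ge i$,
$$P_t(A)/P_t(A^-)=\sigma_i^t\,(1-s_i(A))/s_i(A).$$
Ratios at consecutive values of $t$ give row $i$.

Now let $k$ be a child of this $i$, let $t\ge k$, and put $\kappa=P(W\cap[t]=\{x,k\})/P(W\cap[t]=\{x\})$. For $D\in\{A,A^-\}$,
$$R_D:=\frac{P_t(D\cup\{k\})}{P_t(D)}=\sigma_k^t\Big(\frac{1+\kappa}{s_k(D)}-1\Big).$$
Since $s_k(A)=s_{ik}s_k(A^-)$, we get $\sigma_k^t=(s_{ik}R_A-R_{A^-})/p_{ik}$. This gives row $k$.

Finally, let $i\to k$ join two seeded nodes, with row $i$ known. Then $y_i^t$ and $c_{ik}=m_i^k/m_i^{k-1}$ are known, so (4) gives $y_k^t$ and hence row $k$. Induction along the topological order proves (b). ∎

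## B Proof of the Classification (Theorem 1)

### B.1 The Kernel of the Jacobian

Identify $B$ with its indicator vector $b$, and a function of $B$ with a multilinear polynomial in $b$. We write $[b^U]$ for the coefficient of $b^U$.

Put $\delta_{ij}=-d\log s_{ij}$, $\delta_i(B)=\sum_{j\in B}\delta_{ij}$ and $\pi_i(B)=\mathbb E_BV_i$, with $\pi_i(B)=0$ for $i\in B$. Differentiating (2), the distribution is unchanged to first order exactly when $d\log F$ equals
$$L(B)=\sum_i\delta_i(B)\,\pi_i(B).$$
By (1), the kernel of the Jacobian in $(a,c,s)$ consists of the $\delta$ for which $L$ is a combination of the $b_i$ with $i$ seeded and the $b_ib_j$ with $i\leftrightarrow j$.

For the next lemma, regard all $a_i$ as free variables. The coefficients of $L$ are polynomials in $(a,c,s)$, affine in each $a_i$. Let
$$K(G)=\{\delta\text{ supported on bows}:\ \deg L\le2\}.$$
For a trap $C$, let $K_C$ be the subspace supported on bows leaving $C$. Since $C$ contains its parents, $L$ then involves only the variables $b_x$ with $x\in C\cup X(C)$. Thus $K_C$ does not depend on the rest of the graph.

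A type II trap with all three edges $i\to k$, $i\to j$, $k\to j$ is a *full triangle*. It contains the type I trap $\{i\}$.

Two traps that meet share a root. They then have the same set $C\cup X(C)$, namely that root and its siblings. By Definition 2, two distinct traps can do this only in a full triangle. Every exit is a descendant of its trap, so a trap disjoint from $C$ contains no exit of $C$.

Call a nonzero $\delta\in K_C$ *proper* if it does not belong to the space of a smaller trap.

**Lemma 2.** *For generic $(a,c,s)$ the following hold.*

*(i) $K(G)=\sum_CK_C$, the sum being over all traps.*

*(ii) $K_C$ has dimension two for a full triangle and one otherwise. No coordinate belonging to a bow leaving $C$ vanishes identically on $K_C$.*

*(iii) If $|C|\ge2$, $\delta\in K_C$ is proper and $x\in C$, then $\partial L/\partial a_x$, taken with $\delta$ fixed, has degree at least three.*

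**Proof of Theorem 1 from Lemma 2.** By Lemma 1, a vector in the kernel of the Jacobian is supported on bows whose tails have only seeded ancestors. Its polynomial $L$ does not involve $a_x$ for unseeded $x$, so these values may be replaced by generic ones. The vector therefore lies in $\sum_CK_C$.

Conversely, let $\delta\in K_C$. Then $L$ does not involve $b_x$ for unseeded $x$. For non-siblings $i<j$, the coefficient of $b_ib_j$ in the quadratic $L$ is
$$L([j])-L([j]\setminus\{i\})-L([j-1])+L([j-1]\setminus\{i\})=-\delta_{ij}(1-m_i^j)=0 .$$
So the kernel equals $\sum_CK_C$. By (ii), it has dimension $\tau(G)$ and moves exactly the bows leaving traps. Adding the fiber dimension of the submersion in Appendix A proves the theorem. ∎

### B.2 Traps of Types I and II

Since $L$ is affine in $a_x$, statement (iii) says that $\deg L\le2$ cannot hold for all values of $a_x$ with $\delta$ fixed.

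For a type I trap $\{i\}$,
$$L=(1-b_i)\big(\delta_i(B)-\ell(B)\big),\qquad \ell(B)=a_i\,\delta_i(B)\prod_{j\in B}c_{ij}.$$
Thus $\delta\in K_C$ exactly when $\ell$ is linear. This is automatic with one exit. With exits $j,l$, it means $\delta_{ij}c_{ij}\gamma_{il}+\delta_{il}c_{il}\gamma_{ij}=0$. This proves (ii). For nonzero $\delta\in K_C$, we have $\ell=\sum_j\ell_jb_j$ with $\ell_j=a_ic_{ij}\delta_{ij}\neq0$ at each exit.

For a type II trap,
$$\pi_i=(1-b_i)\big(1-a_ic_{ik}^{b_k}c_{ij}^{b_j}\big),$$
$$\pi_k=(1-b_k)\Big(1-a_kc_{kj}^{b_j}\big[b_ic_{ik}+(1-b_i)(s_{ik}+p_{ik}a_ic_{ik}c_{ij}^{b_j})\big]\Big).$$
The only condition on $\delta$ is that the coefficient of $b_ib_kb_j$ vanish:
$$a_i(\delta_{ik}c_{ik}\gamma_{ij}+\delta_{ij}c_{ij}\gamma_{ik})+\delta_{kj}\,a_kc_{kj}\,(c_{ik}-s_{ik}-a_ic_{ij}c_{ik}p_{ik})=0. \tag{5}$$
All three coefficients are generically nonzero, which proves (ii). A proper vector has $\delta_{kj}\ne0$. Since $c_{ik}\neq s_{ik}$, equation (5) then holds neither for all $a_i$ nor for all $a_k$. This proves (iii).

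### B.3 Removing a Root

We prove (i), together with (ii) and (iii) for type III, by induction on $n$. The case $n=1$ is trivial.

Let $G_0=G-1$, and let $\Sigma$ be the set of siblings of node $1$. Abbreviate $a_1,c_{1x},\gamma_{1x},p_{1x},s_{1x}$ to $a,c_x,\gamma_x,p_x,s_x$, and call these the *root parameters*. Give $G_0$ the parameters $a_xc_x$ in place of $a_x$. The parameters of $G_0$ and the root parameters are independent coordinates. We fix the former at generic values.

Write $\delta=(\delta_1,\delta^0)$, and let $L^0$ be the polynomial of $\delta^0$ in $G_0$. For a vector $g$, let $\Lambda_g$ be the change in $L^0$ when the $a$-parameter of each node $x$ is multiplied by $g_x$. Put $f_x=s_x/c_x$. For $B\subseteq\{2,\dots,n\}$ we claim
$$L=L^0+(1-b_1)R,\qquad R=\delta_1(B)(1-ac^B)+\Lambda_f-ac^B\Lambda_s. \tag{6}$$

For $b_1=1$, this follows by conditioning in (1). For $b_1=0$, put $m=ac^B$, so that $\pi_1=1-m$. Let $F^g(D)$ be the conditional probability that $W\cap D=\emptyset$ given $W\cap B=\emptyset$ in $G_0$, after the multiplication by $g$. Under $\mathbb E_B$, the probability that no node of $D$ is activated directly by a hidden variable or by node $1$ is
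$$mF^{\mathbf 1}(D)+F^f(D)-mF^s(D).$$
Each $\pi_i$ with $i>1$ is linear in this function of $D$, and (6) follows.

Hence $\delta\in K(G)$ exactly when $\delta^0\in K(G_0)$ and $\deg R\le1$. Put $\mu_x=a\delta_{1x}c_x/\gamma_x$ for bows $1\Rightarrow x$, and $\mu_x=0$ otherwise. With $\mu(U)=\sum_{x\in U}\mu_x$ and $\Lambda=\Lambda_f-ac^B\Lambda_s$, the condition on $R$ becomes
$$[b^U]\Lambda=\gamma^U\mu(U)\qquad\text{for all }|U|\ge2. \tag{7}$$
This is a linear system in $(\delta^0,\mu)$, and it remains meaningful at $a=0$.

Call a trap of $G_0$ *touched* if node $1$ is a parent or sibling of one of its nodes. The untouched traps are exactly the traps of $G$ that avoid node $1$. Their vectors have $\Lambda=0$, so the sum $\mathcal U$ of their spaces solves (7) with $\mu=0$. We must show that the remaining solutions come from traps containing node $1$.

The dimension of a solution space can only increase under specialization. To bound it, we take $a=0$ and $(\gamma_x,p_x)=\varepsilon(\hat\gamma_x,\hat p_x)$. Here the structurally nonzero entries of $\hat\gamma,\hat p$ are generic, and $\varepsilon>0$ is small. Then $\Lambda=\Lambda_f$ and $1-f_x=(p_x+\gamma_x)/c_x$.

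By induction, $\delta^0$ is an element of $\mathcal U$ plus proper vectors $\delta^C$ of pairwise disjoint touched traps. Call these traps *present*. The contribution $\Lambda^C$ of $C$ is $O(\varepsilon)\|\delta^C\|$. It involves only nodes of $C\cup X(C)$, and each of its nonlinear monomials involves a node of $C$. Hence different present traps contribute different nonlinear monomials.

For type I,
$$\Lambda^C=(1-f_i)(1-b_i)\,\ell(B). \tag{8}$$
For $|C|\ge2$, expand to first order in $\varepsilon$ and apply (iii). This gives a set $U_0$ with $|U_0|\ge3$ such that $[b^{U_0}]\Lambda^C$ has exact order $\varepsilon\|\delta^C\|$. For a full triangle, the exact order is $\varepsilon|\delta_{kj}|$ instead, because the vectors of its type I trap contribute only quadratics.

**Claim.** *Suppose a solution of (7) has a present trap. Then $|\Sigma|\le3$, and every present trap satisfies $C\cup X(C)\subseteq\Sigma$. It is of type I or a full triangle, and in the latter case $\delta_{kj}=O(\varepsilon)\|\delta^C\|$.*

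*Proof.* First suppose some present $C$ has $|C|\ge2$. By (7), $U_0\subseteq\Sigma$ and $\mu(U_0)\ne0$. As $C$ has one exit, $U_0$ contains two nodes $y,z$ of $C$.

Suppose $x\in\Sigma$ lies outside $C\cup X(C)$. None of $\{x,y\}$, $\{x,z\}$, $\{x,y,z\}$, $U_0\cup\{x\}$ is a monomial of $\Lambda$, so $\mu$ sums to zero on each. The first three sums give $\mu_x=0$. The fourth then gives $\mu(U_0)=0$, a contradiction. Hence $\Sigma\subseteq C\cup X(C)$.

Any other present trap would contribute a nonlinear monomial not contained in $\Sigma$, contrary to (7). So $\Lambda=\Lambda^C$. Since $|\Sigma|\ge3$, the equations for pairs give $\mu=O(\varepsilon^{-1})\|\delta^C\|$. The equation for $U_0$ now gives $[b^{U_0}]\Lambda=O(\varepsilon^2)\|\delta^C\|$. Therefore $C$ is a full triangle, $\Sigma=C\cup X(C)$, and $\delta_{kj}=O(\varepsilon)\|\delta^C\|$.

Now suppose all present traps have type I. By (8), $\Lambda$ is quadratic, and $b_ib_j$ occurs for each present $\{i\}$ and each of its exits $j$. So these nodes lie in $\Sigma$, and $\mu\ne0$. But $\mu$ sums to zero on every triple in $\Sigma$, which forces $\mu=0$ if $|\Sigma|\ge4$. ∎

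### B.4 The Remaining Cases

If $|\Sigma|\le3$, let $\mathcal W$ be the sum of the spaces of those type I traps and full triangles of $G_0$ for which $C\cup X(C)\subseteq\Sigma$. Otherwise put $\mathcal W=0$. By the claim, modulo $\mathcal U$ we may assume $\delta^0\in\mathcal W$.

**Case 1: $\mathcal W=0$.** System (7) says that $\mu(U)=0$ for all $U\subseteq\Sigma$ with $|U|\ge2$. It has a nonzero solution exactly when $\{1\}$ is a type I trap. The solutions then form a line.

**Case 2: $|\Sigma|=2$ and $\mathcal W\ne0$.** Here $\Sigma=\{k,j\}$, where $\{k\}$ is a type I trap of $G_0$ with exit $j$. System (7) is one equation, in which $\delta_{kj}$ has a nonzero coefficient. The dimension of its solution space is the number of bows leaving node $1$. If this number is positive, $\{1,k\}$ is a type II trap, and its space has that dimension by (5).

**Case 3: $|\Sigma|=3$ and $\mathcal W\ne0$.** Put $\omega=[b^\Sigma]\Lambda$ and $\omega_x=[b^{\Sigma\setminus\{x\}}]\Lambda$. For every value of $a$ and every $\delta^0\in\mathcal W$, system (7) is equivalent to
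$$\sum_{x\in\Sigma}\gamma_x\omega_x=2\omega, \tag{9}$$
$$\gamma^\Sigma\mu_x=\omega-\gamma_x\omega_x\qquad(x\in\Sigma). \tag{10}$$

Consider a nonzero vector of a type I trap $\{i\}$ in $\mathcal W$, and write $\Sigma=\{i,x,y\}$. At our specialization, (8) gives
$$\omega=\omega_i=0,\qquad \omega_x=-(1-f_i)\ell_y,\qquad \omega_y=-(1-f_i)\ell_x .$$
Since $(\ell_x,\ell_y)\ne0$ and $\hat\gamma$ is generic,
$$\text{every sum }\ \sum_{z\in\Sigma}\pm\gamma_z\omega_z\ \text{ has exact order }\varepsilon^2\text{ on such a vector.} \tag{11}$$
In particular, such a vector violates (9). So there is no nonzero solution if $\dim\mathcal W=1$.

Otherwise $\dim\mathcal W=2$, and (9) leaves one line. There are two possibilities. In each, we show that imposing $\mu_z=0$ for any $z\in\Sigma$ generically leaves no nonzero solution modulo $\mathcal U$.

*(3a) $\Sigma=\{i,k,j\}$ carries a full triangle.* If $\mu_z=0$, then (9) and (10) give
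$$\sum_{x\ne z}\gamma_x\omega_x-\gamma_z\omega_z=0 .$$
By the claim, $\delta^0$ differs from a vector of the trap $\{i\}$ by a relative error $O(\varepsilon)$. This error contributes only $O(\varepsilon^3)\|\delta^0\|$ to the sum, contradicting (11). The same approximation shows that $\delta_{ik},\delta_{ij}\ne0$ on any nonzero solution, and (11) shows that $\delta_{kj}\neq0$.

*(3b) $\{i\}$ and $\{k\}$ are type I traps with common exit $j$.* Let $\kappa_i,\kappa_k$ be their coefficients $\ell_j$. Then
$$\Lambda_f=\sum_{x\in\{i,k\}}\kappa_x(1-f_x)(1-b_x)b_j ,$$
and $\Lambda_s$ is the same expression with $p_x$ in place of $1-f_x$. At $a=0$, equation (9) reads
$$\kappa_i(1-f_i)\gamma_k+\kappa_k(1-f_k)\gamma_i=0. \tag{12}$$
On a nonzero solution both $\kappa_i$ and $\kappa_k$ are nonzero, and (10) gives $\mu_i,\mu_k\ne0$.

It remains to exclude $\mu_j=0$ when $i$ and $k$ are both children of node $1$. This condition implies $\omega=\gamma_j\omega_j$. At $a=0$ both sides vanish on all of $K(G_0)$, because no monomial of $\Lambda_f$ contains $b_ib_k$. We may therefore divide this equation by $a$ and adjoin it to the system before specializing.

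On $\mathcal W$ we have $\omega_j=0$ and $\omega=ac_j(\kappa_ip_i\gamma_k+\kappa_kp_k\gamma_i)$. The new equation is independent of (12), since
$$p_i(1-f_k)-p_k(1-f_i)=\varepsilon^2(\hat p_i\hat\gamma_k-\hat p_k\hat\gamma_i)+O(\varepsilon^3)\ne0 .$$
So no nonzero solution remains.

In both (3a) and (3b), it follows that there is no new solution unless node $1$ has a bow to every node of $\Sigma$. If it does, $C=\{1,i,k\}$ is a type III trap. For all root parameters, (9) is one equation on the plane $\mathcal W$, so $K_C\neq0$. The specialization shows that generically $K_C$ is a line and accounts for all new solutions. We have also shown that all its bow coordinates are nonzero.

Deleting node $1$ from any trap that contains it leads to one of Cases 1–3. This proves (i) and (ii).

It remains to prove (iii) for this type III trap. If $\deg L\le2$ for all $a$ with $\delta$ fixed, then (6) at $a=0$ gives $\deg\Lambda_f\le1$. This is false, since a present trap contributes a nonlinear monomial.

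Now let $x\in\{i,k\}$. In (3a), apply (iii) for type II to $L^0$, the restriction of $L$ to $b_1=1$. In (3b), equation (9) is linear in $\kappa_i,\kappa_k$, with generically nonzero coefficients that do not involve $a_i,a_k$. Since $\kappa_x$ is proportional to $a_x$, changing $a_x$ alone violates it. This completes the proof of Lemma 2. ∎

## C Proofs of Uniqueness (Theorem 2 and Its Corollaries)

**Proof of Theorem 2.** Take two parameter vectors with the same distribution. Call a quantity *shared* if it has the same value in both.

Suppose row $k$ is not shared, but the rows of all proper descendants of $k$ are. By Lemma 1, $k$ and its ancestors are seeded. Renumber the nodes so that those after $k$ are exactly its proper descendants.

Let $j_1<\dots<j_d$ be the siblings of $k$ that come after $k$. Put $v_0=v_k^k$ and $v_e=v_k^{j_e}$. The sequence $v_k^t$ changes only at these siblings, and $v_0<v_1<\dots<v_d$. By (3), $v_0$ and all ratios $v_e/(s_{kj_e}v_{e-1})$ are shared, while some $v_e$ is not. In particular $d\ge1$. Moreover,
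$$\gamma_{kj_e}=\frac{v_e-v_{e-1}}{v_{e-1}(1+v_e)} .$$

For $e<f$, apply (4) to the pair $(k,j_e)$ at $t=j_e$ and at $t=j_f$. Each $y_{j_e}^t$ is shared. Subtracting shows that $\gamma_{kj_e}(v_f-v_e)/s_{kj_e}$ is shared, and hence so is
$$Q_{ef}=\frac{(v_e-v_{e-1})(v_f-v_e)}{v_e(1+v_e)} .$$
Through the $Q_{1f}$, the value $v_1$ determines every $v_f$. Thus $v_1$ is not shared, and so $j_1$ is a child of $k$.

If $d\ge2$, put
$$\vartheta=\frac{1+v_2}{1+v_1}=1+\frac{Q_{12}}{1-v_0/v_1},\qquad \psi=\frac{v_2}{v_1}=\vartheta+\frac{\vartheta-1}{v_1}.$$
For fixed $v_0$ and $Q_{12}$, both exceed $1$ and decrease strictly in $v_1$. So neither is shared. In particular $j_2$ is a child of $k$.

If $d\ge3$, the shared quantity
$$\frac{Q_{23}Q_{12}}{Q_{13}-Q_{12}}=\Big(1-\frac1\vartheta\Big)\Big(1-\frac1\psi\Big)$$
also decreases strictly in $v_1$, a contradiction. Hence $d\in\{1,2\}$, every $j_e$ is a child of $k$, and $y_k^{j_d}/y_k^{j_d-1}$ is not shared.

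Suppose $i<k$ is a parent or sibling of $k$. By (4), the positive number $y_k^t(p_{ik}+\gamma_{ik}y_i^t)/s_{ik}$ is shared for all $t\ge k$. Unless $i$ is a sibling of both $k$ and $j_d$, the factor in parentheses is the same at $t=j_d-1$ and $t=j_d$. That would make $y_k^{j_d}/y_k^{j_d-1}$ shared. So $i,k,j_d$ are pairwise siblings, which is excluded.

Thus $\{k\}$ is a type I trap. Any node whose row is not shared is such a $k$ or an ancestor of one. Since $k$ is a root, it is $k$ itself. With Lemma 1(a), this proves the "if" direction.

Conversely, let $\{i\}$ be a type I trap, and change only the bows leaving $i$. By (2), $F_{s'}(B)/F(B)$ equals $1$ if $i\in B$, and otherwise equals
$$g(B)=m(B)+\rho_i(B)(1-m(B)),\qquad m(B)=a_i\prod_{j\in B}c_{ij}.$$
This depends only on the exits in $B$. If $g(B)=\prod_{j\in B}g(\{j\})$, then $F_{s'}$ has the form (1), with $a_j$ multiplied and $c_{ij}$ divided by $g(\{j\})$. For small changes it is realized by hidden parameters, by the openness noted in Appendix A.

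With one exit, the product condition is automatic. With exits $j,l$, it is the single equation $g(\{j,l\})=g(\{j\})g(\{l\})$. At $s'=s$, its partial derivatives in $\log\rho_i(\{j\})$ and $\log\rho_i(\{l\})$ are $m(\{j\})-m(\{j,l\})$ and $m(\{l\})-m(\{j,l\})$. Both are nonzero. The implicit function theorem gives a curve in the fiber along which both bows change. ∎

**Proof of Corollary 1.** If some $h_i\ge2$, the submersion of Appendix A has fibers of positive dimension. Otherwise the sibling pairs form a matching. By Theorem 2, $\boldsymbol p$ is then identifiable exactly when no bow leaves a root.

In that case $F=F_s$ is determined, and so are $a$ and $c$. Each $a_i$ has at most one factor. Hence we know every private $q_i$, and the triple $(x,x',c_{ij})$ of every confounder. These determine the hidden parameters. ∎

**Proof of Corollary 2.** The only trap of the chain is $\{1\}$, and $n-2$ nodes have two hidden parents. By Theorem 1, the deficiency is $n-1$, so fewer known parameters do not suffice.

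Given $p_1$, the last paragraph of the proof of Lemma 1 computes rows $2,3,\dots$ in turn. Then (3) gives $a$ and $c$. Put $x_i=r_iq_{i,1}$ and $x_i'=r_iq_{i,2}$. We have
$$a_1=1-x_1,\qquad a_{i+1}=(1-x_i')(1-x_{i+1})\quad(i\le n-2),\qquad a_n=1-x'_{n-1},$$
$$\gamma_{i,i+1}=\frac{x_i}{1-x_i}\cdot\frac{q_{i,2}(1-r_i)}{1-r_iq_{i,2}} .$$
Once $x_i$ is known, the last equation determines either of $r_i,q_{i,2}$ from the other, because it is fractional-linear and nonconstant in each. We then obtain $q_{i,1}$, $x_i'$ and $x_{i+1}$. For the final link, $x_{n-1}$, $x'_{n-1}$ and $c_{n-1,n}$ are all known, so no further parameter is needed. ∎

## D Proof of Proposition 1

Let nodes $1,2$ be siblings with no edge between them. Give each a bow to node $3$ and a bow to node $4$, and add nothing else. There is no trap.

For $i\in\{1,2\}$ and $B\subseteq\{3,4\}$, put
$$m_i(B)=a_ic_{12}\prod_{j\in B}c_{ij},\qquad g_i=m_i+\rho_i(1-m_i),\qquad \kappa_i=g_i/\rho_i .$$
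By (2), on the sets $B\cup\{1,2\}$, $B\cup\{2\}$, $B\cup\{1\}$ and $B$, the ratio $F_{s'}/F$ equals respectively
$$1,\qquad g_1,\qquad g_2,\qquad g_1g_2/c_{12}+(1-1/c_{12})\rho_1\rho_2 .$$
Suppose that $\kappa_i(\{3,4\})=\kappa_i(\{3\})\kappa_i(\{4\})$ for both $i$, and that $\kappa_1\kappa_2=1$ on $\{3\}$ and $\{4\}$. Then the ratio is $g_1^{1-b_1}g_2^{1-b_2}$ with multiplicative $g_i$, so $F_{s'}$ has the form (1).

The values $\kappa_i(\{3\}),\kappa_i(\{4\})$ are local coordinates for row $i$. Writing $z_B=1-m_i(B)$, the first condition is $\kappa_i(\{4\})=T_i(\kappa_i(\{3\}))$, where
$$T_i(\kappa)=\frac{z_4\kappa-z_3z_4-(1-z_\emptyset)z_{34}}{z_\emptyset\kappa-z_3}.$$
Direct substitution gives $T_i(1)=1$, $T_i'(1)=-\gamma_{i4}/\gamma_{i3}$, and $T_i(0),T_i(\infty)\in(0,1)$.

The remaining condition is $T_1(\kappa)T_2(1/\kappa)=1$. After clearing denominators it is quadratic, with nonzero leading coefficient because $T_1(\infty)T_2(0)<1$. One root is $\kappa=1$, and it is double exactly when $\gamma_{14}/\gamma_{13}=\gamma_{24}/\gamma_{23}$.

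On an open set near this hypersurface, the second root is close to $1$ but different from it. By openness, it gives a second valid parameter vector with the same distribution and different influence probabilities. ∎

## E Proofs for the Mixed Model (Theorems 3 and 4)

Put $u_j^0=1/(1-q_j)$ and $u_j^1=u_j^0/(1-q_{0,j})$, so that $1<u_j^0<u_j^1$. Let $\lambda_t=P(U_0=1\mid V_1=\dots=V_t=0)$, with $\lambda_0=r$. Step $t$ multiplies the posterior odds by $u_t^0/u_t^1$, so $1>\lambda_0>\dots>\lambda_n>0$.

For $e\in\{0,1\}$, define
$$n_A^e=\prod_{j\in A}\Big(\frac{u_j^e}{s_j(A)}-1\Big),\qquad N_A(x)=(1-x)n_A^0+xn_A^1,\qquad \Phi_A=\frac{N_A}{\prod_{i\in A}N_i}.$$
Conditioning on $U_0$ gives, for $A\subseteq[t]$,
$$P_t(A)/P_t(\emptyset)=N_A(\lambda_t)\prod_{i\in A}\sigma_i^t. \tag{13}$$
Therefore **$\Phi_A(\lambda_t)$ is determined by the observed distribution** whenever $A\subseteq[t]$.

For nonempty $A$ we have $0<n_A^0<n_A^1$. So $N_A$ has degree exactly one and a negative root $z_A$, which is a strictly increasing function of $n_A^1/n_A^0$. For $i<k$, this ratio is larger for $\{i,k\}$ than for $\{i\}$. Hence
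$$z_{ik}\ne z_i\qquad(i<k). \tag{14}$$

Let $\nu_t=P(V_t=1\mid V_1=\dots=V_{t-1}=0)$. Bayes' rule gives
$$u_t^1=\frac{\lambda_{t-1}}{(1-\nu_t)\lambda_t},\qquad u_t^0=\frac{1-\lambda_{t-1}}{(1-\nu_t)(1-\lambda_t)}. \tag{15}$$
Since $N_t(\lambda_t)=\nu_t/(1-\nu_t)$ and $N_t$ has slope $u_t^1-u_t^0$, it follows that
$$(\lambda_t-z_t)(\lambda_{t-1}-\lambda_t)=\nu_t\,\lambda_t(1-\lambda_t). \tag{16}$$
By (15) and (13), the sequence $(\lambda_t)$ and the distribution determine all parameters.

**Lemma 3.** *If $0<x<1$ and $\tilde x>x$, then $\Phi_A(x)\neq\Phi_A(\tilde x)$ for some $A\subseteq[4]$.*

*Proof.* Suppose not, and put $\kappa_i=N_i(\tilde x)/N_i(x)>1$. Then $N_A(\tilde x)=\kappa^AN_A(x)$ for all $A\subseteq[4]$. Equivalently,
$$n_A^1\,\alpha(\kappa^A)=n_A^0\,\beta(\kappa^A),\qquad \alpha(w)=\tilde x-wx,\quad \beta(w)=w(1-x)-(1-\tilde x).$$
Apply this to $A\subseteq[3]$ and to $A\cup\{4\}$. With $w=\kappa^A$, we obtain
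$$(u_4^1-s_4(A))\,\alpha(\kappa_4w)\beta(w)=(u_4^0-s_4(A))\,\beta(\kappa_4w)\alpha(w).$$
The quadratics $\alpha(\kappa_4w)\beta(w)$ and $\beta(\kappa_4w)\alpha(w)$ have the same nonzero leading coefficient. Their difference is $(1-\kappa_4)(\tilde x-x)w$. Hence $s_4(A)=g(w)/w$ for a polynomial $g$ of degree exactly two, independent of $A$.

Now use $s_4(A\cup\{3\})=s_{34}s_4(A)$ for $A=\emptyset,\{1\},\{1,2\}$. It gives $g(\kappa_3w)=\kappa_3s_{34}\,g(w)$ at the three distinct points $1,\kappa_1,\kappa_1\kappa_2$, and hence identically. Comparing leading coefficients gives $\kappa_3=s_{34}\le1$, a contradiction. ∎

**Proof of Theorem 3.** Consider two parameter vectors with the same distribution, and mark the second with primes. We show that $\lambda'_t=\lambda_t$ for all $t$.

We use two standard facts about plane curves. A birational parametrization by the projective line has exactly one preimage over each nonsingular point. An irreducible curve of degree at most three has at most one singular point, and that point has at most two preimages.

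*Step 1: the two curves coincide.* Put $\xi=\Phi_{\{1,2\}}$, $\eta=\Phi_{\{1,2,3\}}$ and $\Gamma=(\xi,\eta)$. These functions have common denominator $N_1N_2N_3$, so $\Gamma$ parametrizes an irreducible curve of degree at most three. At $\infty$, the function $\xi$ has a simple zero and $\eta$ has a double zero. The function $\eta$ has no other multiple zero.

The parametrization is birational. Otherwise $\xi$ would have degree two and $\eta$ would be a rational function of $\xi$. Since $\deg\eta\le3$, that function would be fractional-linear, contradicting the orders of vanishing at $\infty$. The same statements hold for $\Gamma'$.

Let $H$, of degree at most three, define the curve of $\Gamma'$. Expanding $H(\Gamma'(x))=0$ at $\infty$ shows that $H$ has no constant term and no linear term in its first coordinate. Therefore $H(\Gamma(x))=O(x^{-2})$. The polynomial $(N_1N_2N_3)^3H(\Gamma(x))$ thus has degree at most seven. It vanishes at $\lambda_3,\dots,\lambda_{11}$, because $\Gamma(\lambda_t)=\Gamma'(\lambda_t')$. So it is zero, and the curves coincide.

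Consequently $\Gamma=\Gamma'\circ\chi$ for a fractional-linear map $\chi$. It preserves the double zero of the second coordinate, so it fixes $\infty$ and is affine. Moreover, $\lambda'_t=\chi(\lambda_t)$ for all $t\ge3$ with at most two exceptions. Both sequences are real and decreasing, so $\chi$ is real with positive slope.

*Step 2: there are no exceptions with $t\ge4$.* For $A\subseteq[4]$, the numerator of $\Phi_A-\Phi_A'\circ\chi$ has degree at most five. It vanishes at six or more of $\lambda_4,\dots,\lambda_{11}$, so $\Phi_A=\Phi'_A\circ\chi$. For $t\ge4$ and all $A\subseteq[4]$, it follows that
$$\Phi_A(\lambda_t)=\Phi_A(\chi^{-1}(\lambda_t')),\qquad \Phi'_A(\lambda'_t)=\Phi'_A(\chi(\lambda_t)).$$
If $\lambda_t'>\chi(\lambda_t)$, the first identity contradicts Lemma 3. If $\lambda_t'<\chi(\lambda_t)$, the second does. Hence $\lambda_t'=\chi(\lambda_t)$ for all $t\ge4$.

*Step 3: $z_i'=\chi(z_i)$ for $i\le6$.* Write $z_A^*=\chi^{-1}(z'_A)$. For $k<l\le8$, the numerator of $\Phi_{kl}-\Phi'_{kl}\circ\chi$ has degree at most three and vanishes at $\lambda_8,\dots,\lambda_{11}$. It is therefore zero, which gives an equality of multisets
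$$\{z_{kl},z_k^*,z_l^*\}=\{z_{kl}^*,z_k,z_l\}. \tag{17}$$
Suppose $z_i\ne z_i^*$ for some $i\le6$. For $l\in\{i+1,i+2\}$, equations (14) and (17) force $z_l^*=z_i$ and $z_l=z_i^*$. For the pair $(i+1,i+2)$, the three-element multiset in (17) would then contain both $z_i$ and $z_i^*$ twice. This is impossible.

*Step 4: $\chi$ is the identity.* Let $\alpha>0$ be its slope. Compare (16) in the two models for $t=5,6$. By Steps 2 and 3,
$$\chi(x)(1-\chi(x))=\alpha^2x(1-x)$$
at $x=\lambda_5$ and $x=\lambda_6$. The two sides have the same quadratic term, so they agree identically. Thus the increasing map $\chi$ preserves $\{0,1\}$ and is the identity.

We now have $\lambda_t'=\lambda_t$ for $t\ge4$ and $z_t'=z_t$ for $t\le4$. Equation (16) successively gives $\lambda_t'=\lambda_t$ for $t=3,2,1,0$. By (15) and (13), all parameters agree. ∎

**Proof of Theorem 4.** There are $2n+1$ hidden parameters, one further parameter per observed edge, and $2^n-1$ free probabilities. This proves necessity.

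For sufficiency, it is enough to find one point where the Jacobian is injective, since its entries are polynomials. Take $\boldsymbol p=0$. Put $w_0=1-r$, $w_1=r$ and $\alpha_{e,i}=1/u_i^e$, so that $F(B)=\sum_ew_e\alpha_e^B$. Differentiating (2) shows that a kernel vector satisfies
$$\sum_ew_e\alpha_e^B\sum_{i\to j}\delta_{ij}\,b_j(1-b_i)(1-\alpha_{e,i})=dF(B). \tag{18}$$
The right side is a combination of the functions $\alpha_e^B$ and $b_i\alpha_e^B$.

A multilinear polynomial $\ell(X)=\sum_B\ell_BX^B$ defines the functional $H\mapsto\sum_B\ell_BH(B)$. It sends $\alpha^B$, $b_i\alpha^B$ and $b_ib_j\alpha^B$ to $\ell(\alpha)$, $\alpha_i\partial_i\ell(\alpha)$ and $\alpha_i\alpha_j\partial_i\partial_j\ell(\alpha)$, respectively.

Suppose $n\ge4$. For distinct nodes with $i<j$ and $k<l$, apply to (18) the functional of
$$(X_i-\alpha_{0,i})(X_j-\alpha_{0,j})(X_k-\alpha_{1,k})(X_l-\alpha_{1,l}),$$
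and then the one with the two pairs exchanged. Both polynomials vanish with their gradients at $\alpha_0$ and $\alpha_1$. With $\delta=0$ on non-edges, we obtain
$$(1-r)A\,\delta_{ij}+rB\,\delta_{kl}=0,\qquad rB'\delta_{ij}+(1-r)A'\delta_{kl}=0 .$$
The coefficients $A,A',B,B'$ are nonzero and independent of $r$. For small $r$, this forces $\delta=0$. If $n=3$ and there are no edges, $\delta=0$ holds trivially.

In either case $dF=0$. For distinct $i,j,k$, the functional of $(X_i-\alpha_{e,i})(X_j-\alpha_{1-e,j})(X_k-\alpha_{1-e,k})$ gives $d\alpha_{e,i}=0$. Then $dr=0$, because $\alpha_0\ne\alpha_1$. So the Jacobian is injective. ∎
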